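# The Exact Price of Causality in Online Setpoint Tracking with Time-Varying Loads

Claude

*Autonomous unpublished manuscript*

***Abstract*—An aggregator that tracks a power setpoint must keep each load's cumulative adjustment inside a comfort band without knowing the future. We determine exactly how much wider its bands must be than those of a clairvoyant. We consider $N$ lossless loads whose responses vary arbitrarily between zero and a rating, and are observed with the setpoint at the start of each round. Suppose that the clairvoyant has bands $b_1,\dots,b_N$ and that the convex tracking loss has $M$ distinct slopes. Then the regret against the clairvoyant can be kept bounded if and only if every load $i$ has a band of at least $(M-2)b_i+\sum_j\min(b_i,b_j)$. Otherwise the worst-case regret is linear, even with randomization and any fixed lookahead. For the absolute tracking error, the smallest common widening factor is exactly $N$ for every fleet, and at this factor our algorithm never does worse than the clairvoyant.**

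## I. Introduction

Flexible loads can balance renewable generation only for as long as their users remain comfortable. Lesage-Landry and Taylor [1] posed this as an online problem: track a changing setpoint with loads whose responses vary, while keeping each load close to its nominal average power. They introduced a mean-regularizer for the second goal and bounded the regret against the best fixed dispatch.

A fixed dispatch cannot follow a changing setpoint, and a penalty does not guarantee comfort. The natural benchmark is a clairvoyant who knows all setpoints and responses, changes its dispatch freely, and keeps the cumulative adjustment of load $i$ within $\pm b_i$. We ask how much comfort an online aggregator must give up to track as well as this clairvoyant.

We answer the question for lossless loads whose responses can take any value between zero and a rating. Unlike [1], we let the aggregator see the current setpoint and responses before it acts, so only the future is unknown. If the tracking loss has $M$ distinct slopes, load $i$ needs the band

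$$a_i^\star(b)=(M-2)\,b_i+\sum_{j=1}^N\min(b_i,b_j). \tag{1}$$

One algorithm attains these $N$ values simultaneously with bounded regret. If a single band is smaller, the worst-case regret is linear, however large the other finite bands are. Comfort therefore cannot be traded between loads.

### A. Related work

The guarantees of [1] and its extension [2] compare with a fixed dispatch. Comparisons with a clairvoyant appear in the storage literature.

For fleets that only discharge and have constant ratings, a causal policy minimizes unserved energy [3]. With bidirectional flexibility, the abilities to absorb and to release energy conflict [4]. With partial availability, Angeli, Dong and Strbac give a two-device example in which no causal dispatch serves every feasible signal [5]. Li et al. [6] named the resulting overhead the price of causality. They bound it by linear programming and compute it in special cases, including some battery fleets with constant ratings. Sufficient conditions for tracking, and priority-stack controllers, are studied in [7], [8]. Lyapunov methods give a per-round optimality gap that shrinks as storage grows [9].

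For identical loads, a factor of order $N$ is to be expected from work on carpooling and adversarial load balancing [10], [11]. Our analysis of leveling in Section V adapts the subset invariants used in that literature.

Our algorithm uses the conjugate of the offline work function, as Sellke does for convex body chasing [12], together with a minimax step as in [13]. The key lemma is a functional form of the edge-length criterion for Minkowski summands [14]. Summands play a similar role in Pontryagin's approach to pursuit games [15].

### B. Contributions

References [5] and [6] are the closest to this work. They show that causality has a cost. To our knowledge, its exact value under time-varying responses was not known. Our contributions are:

- We give a regularizer that achieves the bands (1) with bounded regret for piecewise linear losses, and with nonpositive regret if the loss is also even (Section III).
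- We extend this guarantee, with wider bands, to sparsity regularizers whose weights lie on a lattice (Section III-D).
- We prove that (1) is necessary for each load. When rounds are short, arbitrarily small fluctuations of the responses force nearly the same bands (Section IV).
- We show that leveling the loads is optimal for equal bands and the absolute error, but can require an exponential factor for unequal bands (Section V).

## II. Background

Rounds are indexed by $t=1,\dots,T$. We write $e_i$ for the unit vectors of $\mathbb R^N$, $\mathbf 1$ for their sum, and $\xi^+,\xi^-$ for the positive and negative parts of a vector $\xi$. Let $\mathcal B(b)=\prod_i[-b_i,b_i]$. All bands are finite, and $b_i>0$.

### A. Regret against a clairvoyant

In round $t$, an algorithm is shown a compact convex set $\mathcal K_t\ni0$ and a convex function $F_t$. It then chooses $u_t\in\mathcal K_t$. Its state is $x_t=\sum_{\tau\le t}u_\tau$. The algorithm *has bands $a$* if $x_t\in\mathcal B(a)$ for all inputs and rounds. It has *lookahead $W$* if it also sees the next $W$ rounds.

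A *comparator* is a sequence $v_t\in\mathcal K_t$ whose states $y_t=\sum_{\tau\le t}v_\tau$ all lie in $\mathcal B(b)$. The regret is

$$R_T=\sum_{t=1}^TF_t(u_t)-\min_{v}\sum_{t=1}^TF_t(v_t), \tag{2}$$

where the minimum is over all comparators.

### B. Circulations

We use the following standard optimality condition [16].

**Lemma 1.** *Consider circulations in a directed graph with an interval constraint on each arc. Let the objective be a sum of finite concave functions of the individual arc flows. A feasible circulation is a maximizer if and only if no simple cycle along which flow can be pushed has positive marginal gain. Cycles may traverse arcs in either direction.*

*Proof.* Necessity is immediate. The difference between another feasible circulation and the given one is a positive combination of simple cycles, each of which uses its arcs in the direction of that difference. Flow can be pushed along each such cycle. The directional derivative of the objective is the same combination of their marginal gains, so it is nonpositive. Concavity completes the proof. □

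## III. Online formulation

### A. Setpoint tracking loss function

As in [1], the aggregator sends $\mu_t\in[-1,1]^N$, and load $i$ adjusts its consumption by $u_t(i)=c_t(i)\mu_t(i)$, where $c_t(i)\ge0$ is its response. Thus $x_t(i)/t$ is the deviation of the load's average power from its nominal value. Given the setpoint $s_t$, we set

$$\mathcal K_t=\mathcal B(c_t),\qquad F_t(u)=\ell(\mathbf 1^{\mathrm T}u-s_t). \tag{3}$$

The loss $\ell:\mathbb R\to\mathbb R$ is convex, vanishes at zero, and is positive elsewhere. Its *slopes* are the values of $\ell'$ at points of differentiability, and $M\in\{2,3,\dots,\infty\}$ is their number. The absolute error has $M=2$ and the squared error has $M=\infty$.

In this section $M$ is finite. The slopes are $\pi_1<\dots<\pi_M$, with $\pi_1<0<\pi_M$.

### B. Regularizer

Assign a price $\lambda_i$ to the energy held by load $i$. The best net value that a comparator can reach in $t$ rounds is

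$$V_t(\lambda)=\max_v\Big\{\lambda^{\mathrm T}y_t-\sum_{\tau\le t}F_\tau(v_\tau)\Big\},\qquad V_0=0. \tag{4}$$

This function is known in round $t$. On the cube $\mathcal Q=[\pi_1,\pi_M]^N$, define

$$g(\lambda)=\sum_{i<j}\min(b_i,b_j)\,|\lambda_i-\lambda_j|+\sum_{i}b_i\sum_{m=2}^{M-1}|\lambda_i-\pi_m|. \tag{5}$$

Our regularizer on the cumulative adjustment is

$$\Phi_t(x)=\max_{\lambda\in\mathcal Q}\big\{V_t(\lambda)-g(\lambda)-\lambda^{\mathrm T}x\big\}. \tag{6}$$

The function $g$ is chosen so that it has every kink that $V_t$ can have inside $\mathcal Q$, each at its largest possible size.

**Lemma 2.** *For every input and every $t$, the function $V_t-g$ is concave on $\mathcal Q$.*

The proof is in Section A of the appendix.

### C. Algorithm

The algorithm is given in Fig. 1. By Lemma 2, each update is a convex-concave saddle point problem. Evaluating $V_t$ is a minimum cost flow problem.

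> **Parameters:** bands $b$ and loss $\ell$.
>
> **Initialization:** set $x_0=0$ and $a^\star=a^\star(b)$.
>
> **for** $t=1,2,\dots$ **do**
>
> 1. Observe $s_t$ and $c_t$.
> 2. Let $u_t$ minimize $F_t(u)+\Phi_t(x_{t-1}+u)$ over $u\in\mathcal K_t$ with $x_{t-1}+u\in\mathcal B(a^\star)$.
> 3. Send $\mu_t(i)=u_t(i)/c_t(i)$, or $0$ if $c_t(i)=0$.
>
> **end for**

Fig. 1. Setpoint tracking with optimal bands

**Theorem 1** (Sufficient bands)**.** *Let $M<\infty$. The algorithm in Fig. 1 has bands $a^\star(b)$. For all setpoints, responses and horizons,*

$$R_T\le g(0)-\min_{\mathcal Q}g\le\|b\|_1\sum_{m=2}^{M-1}|\pi_m|. \tag{7}$$

*In particular, $R_T\le0$ if $\ell$ is even or if $M=2$.*

*Proof.* The choice $u=0$ is always feasible, so the algorithm is well defined and has the stated bands.

We first show that the band constraint does not change the minimum in Step 2. Among the minimizers over all of $\mathcal K_t$, take $u$ with the least $\|u\|_1$, and let $x=x_{t-1}+u$. Suppose that $x(i)>a_i^\star$. Then $u(i)>0$.

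As a function of $\lambda_i$, $V_t$ is $b_i$-Lipschitz and $g$ is $(a_i^\star-b_i)$-Lipschitz. Whenever $x(i)\ge a_i^\star$, the maximum in (6) is therefore attained at $\lambda_i=\pi_1$. Lowering $u(i)$ by a small $\delta>0$ changes $\Phi_t$ by $\pi_1\delta$ and changes $F_t$ by at most $-\pi_1\delta$. This gives a minimizer of smaller norm, a contradiction. The case $x(i)<-a_i^\star$ is symmetric, with $\pi_M$ in place of $\pi_1$.

Next, let $F_t^*(\lambda)=\max_{u\in\mathcal K_t}\{\lambda^{\mathrm T}u-F_t(u)\}$. Separating the last round in (4) gives $V_t\le V_{t-1}+F_t^*$. By Lemma 2, the minimax theorem applies, and

$$\begin{aligned}
F_t(u_t)+\Phi_t(x_t)
&=\min_{u\in\mathcal K_t}\max_{\lambda\in\mathcal Q}\big\{F_t(u)+V_t(\lambda)-g(\lambda)-\lambda^{\mathrm T}(x_{t-1}+u)\big\}\\
&=\max_{\lambda\in\mathcal Q}\big\{V_t(\lambda)-F_t^*(\lambda)-g(\lambda)-\lambda^{\mathrm T}x_{t-1}\big\}\\
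&\le\Phi_{t-1}(x_{t-1}).
\end{aligned}$$

Summing over $t$ gives

$$\sum_{t=1}^TF_t(u_t)+\Phi_T(x_T)\le\Phi_0(0)=-\min_{\mathcal Q}g.$$

Taking $\lambda=0$ in (6) gives $\Phi_T(x_T)\ge V_T(0)-g(0)$. The best comparator's loss is $-V_T(0)$, and $g\ge0$, so (7) follows. If $\ell$ is even, then $g$ is even and convex, and is minimized at zero. □

**Remark 1.** Theorem 1 also holds if $\mathcal K_t$ is the set of adjustments that a substation can deliver through a time-varying network with bounded interval limits on the arc flows, provided that zero flow is feasible. This covers asymmetric ratings and line limits on lossless radial feeders.

The new arcs carry no cost, so the proof of Lemma 2 is unchanged. To lower $u(i)$ in the proof above, cancel flow along a path into load $i$. If the path starts at the substation, the argument is the same. Otherwise it starts at a load $j$ with $u(j)<0$. Then $F_t$ is unchanged, and raising $u(j)$ by $\delta$ adds at most $-\pi_1\delta$ to $\Phi_t$.

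### D. Sparsity regularizer

Now add $\sum_i\kappa_t(i)|u(i)|$ to $F_t$, including in (2) and (4). We assume that all weights $\kappa_t(i)$ are nonnegative integer multiples of a known $\eta>0$. This includes any nonnegative multiple of the regularizer $\|\mu_t\|_1$ of [1] when the responses lie in a known finite set of rationals. Define the finite sets

$$\mathcal D=\eta\mathbb Z\cap(\pi_1-\pi_M,\ \pi_M-\pi_1),\qquad
\mathcal P=\big(\{\pi_1,\dots,\pi_M\}+\eta\mathbb Z\big)\cap(\pi_1,\pi_M).$$

**Proposition 1.** *Let $M<\infty$, and run the algorithm with*

$$\begin{aligned}
g(\lambda)&=\sum_{i<j}\min(b_i,b_j)\sum_{q\in\mathcal D}|\lambda_i-\lambda_j-q|+\sum_ib_i\sum_{p\in\mathcal P}|\lambda_i-p|,\\
a_i^\star&=(1+|\mathcal P|)\,b_i+|\mathcal D|\sum_{j\ne i}\min(b_i,b_j).
\end{aligned}$$

*The regret for the sum of the tracking and sparsity terms is at most $g(0)$ for every $T$. It is nonpositive if $\ell$ is even.*

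*Proof.* Section A of the appendix also proves Lemma 2 for this objective and this $g$. Moving $u(i)$ toward zero cannot increase the sparsity term, so the proof of Theorem 1 applies. □

We do not claim that the bands in Proposition 1 are optimal.

## IV. Lower bound

We return to the objective (3). An input is *trackable* if some comparator has zero tracking error in every round. To show that the lower bound does not depend on loads disconnecting, we confine the responses to an arbitrary interval.

**Theorem 2** (Necessary bands)**.** *Let $0\le\underline c_j<\bar c_j$ and $2\underline c_j\le b_j$ for all $j$. Let $M\le\infty$, and suppose that*

$$a_i<a_i^\star(b-\underline c)\quad\text{for some } i.$$

*For every fixed $W$ there are constants $\gamma,C>0$ with the following property. For every $T$ and every possibly randomized algorithm with bands $a$ and lookahead $W$, there is an input with $\underline c\le c_t\le\bar c$ and $|s_t|\le C$ on which*

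$$\mathbb E[R_T]\ge\gamma T-C.$$

*If $\ell$ is the absolute error, the input can be chosen trackable.*

The proof is in Section B of the appendix. It moves the price of load $i$ back and forth across the kinks of $g$. At each kink, the clairvoyant can shift energy in either direction without revealing which. Taking $\underline c=0$ gives our main result.

**Corollary 1** (Exact price of causality)**.** *Let the setpoints be arbitrary, and let each $c_t(i)$ range over $[0,\bar c_i]$, where $\bar c_i>0$.*

1. *If $a\ge a^\star(b)$, some algorithm with bands $a$ has regret bounded above uniformly in $T$. Otherwise every algorithm with bands $a$ has worst-case regret $\Omega(T)$.*
2. *Some algorithm with bands $a$ tracks every trackable input exactly if and only if $a_i\ge\sum_j\min(b_i,b_j)$ for all $i$.*
3. *For every $b$, the least $\alpha$ for which the bands $\alpha b$ permit this is $\alpha=N$.*

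*Proof.* The first claim combines Theorems 1 and 2. The second applies them to the absolute error. For the third, $\sum_j\min(b_i,b_j)\le Nb_i$, with equality at the smallest band. □

**Remark 2.** For the squared error of [1], $M=\infty$, so no finite bands give sublinear regret on all inputs. On trackable inputs, the bands in the second claim give zero loss.

## V. Examples

Consider $100$ loads with equal bands. Suppose that each can run at its maximum response for $50$ rounds before reaching its band, and that its response varies by only $1\%$. Theorems 1 and 2 place the widening factor needed for exact tracking between $98$ and $100$.

Unequal fleets can need much less in total. If $b_1\ge\dots\ge b_N$, the bands needed for exact tracking sum to $\sum_k(2k-1)b_k$. For $b_k=2^{-k}$, this is less than three times the clairvoyant's total.

We finally compare with the *leveling rule*. It minimizes the current absolute error subject to the bands $\alpha b$, and breaks ties by minimizing $\sum_ix_t(i)^2/b_i$. This is a continuous version of a priority stack ordered by normalized state of charge. It also uses a quadratic penalty on the cumulative adjustment, in the spirit of [1].

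**Proposition 2.**

1. *If all bands $b_i$ are equal and $\alpha=N$, leveling has $R_T\le0$ for the absolute error on every input.*
2. *Let $N\ge4$, $b_k=2^{Nk}$ and $\alpha\le2^{N-3}-1$. With responses as in Corollary 1, leveling fails to track some trackable input exactly.*

The proof is in Section C of the appendix. Leveling is thus optimal for equal bands. On sufficiently unequal fleets it needs an exponential factor, whereas the regularizer (6) needs only $N$.

## VI. Conclusion

For lossless loads whose current responses are observed and may drop to zero, we have found the smallest comfort bands with which online tracking has bounded regret against a clairvoyant. Every other load $j$ adds $\min(b_i,b_j)$ to the band of load $i$, and every intermediate slope of the loss adds $b_i$. These are worst-case results. We have not determined the exact thresholds with dissipation, with exactly constant responses, or with a sparsity term.

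## Appendix

### A. Proof of Lemma 2

We write (4) as a circulation problem. The nodes are a ground node $o$, a bus node for each round $\tau\le t$, and a node $(i,\tau)$ for each load and round. The arcs are as follows.

| Arc | Flow | Constraint | Objective term |
|---|---|---|---|
| $o\to$ bus $\tau$ | $\mathbf 1^{\mathrm T}v_\tau$ | none | $-\ell(\mathbf 1^{\mathrm T}v_\tau-s_\tau)$ |
| bus $\tau\to(i,\tau)$ | $v_\tau(i)$ | $[-c_\tau(i),c_\tau(i)]$ | $0$ |
| $(i,\tau)\to(i,\tau+1)$, $\tau<t$ | $y_\tau(i)$ | $[-b_i,b_i]$ | $0$ |
| $(i,t)\to o$ | $y_t(i)$ | $[-b_i,b_i]$ | $\lambda_iy_t(i)$ |

Only the arcs at $o$ contribute to the objective, and a simple cycle uses either none or two of them. The marginal gain of a cycle is therefore zero or a difference of two of the numbers

$$\lambda_1,\dots,\lambda_N,\pi_1,\dots,\pi_M.$$

The hyperplanes $\lambda_i=\lambda_j$ for $i<j$, and $\lambda_i=\pi_m$ for $1<m<M$, divide the interior of $\mathcal Q$ into open cells. Each of the above differences has constant sign on a cell. By Lemma 1, a circulation that is optimal at one point of a cell is optimal throughout it. Hence $V_t$ is affine on each cell. Its gradient there is a terminal state $y_t\in\mathcal B(b)$.

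Consider two cells that share a wall. Since $V_t$ is continuous, the difference of its two gradients is normal to the wall.

- If the wall lies in $\lambda_i=\lambda_j$, the difference is $r(e_i-e_j)$. Both gradients lie in $\mathcal B(b)$, so $|r|\le2\min(b_i,b_j)$.
- If the wall lies in $\lambda_i=\pi_m$, the difference is $re_i$, with $|r|\le2b_i$.

When the wall is crossed in the direction of the displayed normal, the gradient of $g$ jumps by exactly $2\min(b_i,b_j)(e_i-e_j)$ or $2b_ie_i$, respectively. The slope of $V_t-g$ is therefore nonincreasing along any segment that crosses the hyperplanes one at a time. Such segments are dense, so continuity gives concavity on $\mathcal Q$.

In the setting of Proposition 1, the arcs in the second row have objective terms $-\kappa_\tau(i)|v_\tau(i)|$. These add to each marginal gain an integer multiple of $\eta$ that does not depend on $\lambda$. Inside $\mathcal Q$, the gains can then change sign only on the hyperplanes $\lambda_i-\lambda_j=q$ with $q\in\mathcal D$, and $\lambda_i=p$ with $p\in\mathcal P$. These have the same normals as before, and the modified $g$ has the required jump on each. □

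### B. Proof of Theorem 2

Replacing a randomized algorithm's decisions by their expectations preserves its bands and lookahead. By convexity, the resulting loss is at most the original expected loss. We may therefore assume that the algorithm is deterministic.

*1) Prices.* Let $\hat b=b-\underline c$. Choose a finite $m$ with $2\le m\le M$ such that

$$\Gamma=(m-2)\hat b_i+\sum_j\min(\hat b_i,\hat b_j)-a_i>0.$$

Choose $m$ slopes of $\ell$, denoted here by $\pi_1<\dots<\pi_m$. For $j\ne i$, fix distinct numbers $\lambda_j\in(\pi_1,\pi_m)$ that differ from these slopes. Sort all $K=m+N-1$ numbers as $\theta_1<\dots<\theta_K$, and let $\Delta_k=\theta_{k+1}-\theta_k$.

For each $k$, choose $d_k$ with $\theta_k\in\partial\ell(d_k)$. If $\theta_k$ is one of $\pi_2,\dots,\pi_{m-1}$, take $d_k$ to be a point of differentiability. For the absolute error, take all $d_k=0$.

Let $\lambda^k$ have entry $\theta_k$ at $i$ and entry $\lambda_j$ at each $j\ne i$. Define

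$$h^k=\begin{cases}\hat b_i\,e_i&\text{if }\theta_k\in\{\pi_1,\dots,\pi_m\},\\ \min(\hat b_i,\hat b_j)(e_i-e_j)&\text{if }\theta_k=\lambda_j.\end{cases}$$

Then $\pm h^k\in\mathcal B(\hat b)$, and

$$\hat b_i+\sum_{k=2}^{K-1}h^k(i)-a_i=\Gamma. \tag{8}$$

A *scenario* is an input together with a comparator. Its $k$th score after $t$ rounds is

$$J_k=\sum_{\tau\le t}\big(F_\tau(u_\tau)-F_\tau(v_\tau)\big)-(\lambda^k)^{\mathrm T}(x_t-y_t).$$

Consecutive scores satisfy

$$J_{k+1}-J_k=\Delta_k\big(y_t(i)-x_t(i)\big). \tag{9}$$

*2) Rounds that do not lower a score.* Fix $k$. A *round at price $\theta_l$* consists of responses $c$, a comparator action $v\in\mathcal B(c)$, and the setpoint $s=\mathbf 1^{\mathrm T}v-d_l$, where

$$v(j)=c(j)\ \text{ if }\lambda^k(j)>\theta_l,\qquad v(j)=-c(j)\ \text{ if }\lambda^k(j)<\theta_l.$$

Whatever $u\in\mathcal B(c)$ the algorithm chooses, the subgradient inequality shows that $J_k$ changes by at least

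$$\sum_j\big(\theta_l-\lambda^k(j)\big)\big(u(j)-v(j)\big)\ge0.$$

*3) Steering.* Let $y$ and $y+\xi$ lie in $\mathcal B(\hat b)$, with $|\xi(j)|\le\bar c_j-\underline c_j$ for all $j$. Play a round at price $\theta_1$ with $c=v=\underline c+\xi^+$. Then play a round at price $\theta_K$ with $c=-v=\underline c+\xi^-$.

This pair of rounds moves the comparator from $y$ to $y+\xi$ and lowers no score. The intermediate state is the coordinatewise maximum of $y$ and $y+\xi$, plus $\underline c$, so it lies in $\mathcal B(b)$. A bounded number of pairs steers the comparator between any two points of $\mathcal B(\hat b)$, in equal steps along the segment joining them. We call the pair with $\xi=0$ a *holding pair*.

*4) Blocks.* Let $H=\sum_{k<K}1/\Delta_k$ and $\varepsilon=\Gamma/(2H)$. A block of type $k$ starts from a comparator state in $\mathcal B(\hat b)$. Every block opens with $W$ holding pairs. The algorithm's decisions within a block therefore do not depend on which block follows.

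A block of type $1$ then steers to $h^1$, and a block of type $K$ steers to $-h^K$.

A block of type $k$, with $1<k<K$, steers to $0$ and repeats the following two steps $n$ times.

- Play a round at price $\theta_k$. Each load $j$ with $\lambda^k(j)=\theta_k$ has response $\bar c_j$ and action $0$. These loads form the support of $h^k$. Each other load has response $\underline c_j$ and the prescribed action $\pm\underline c_j$.
- Steer back to $0$. This is possible because $\underline c\le\hat b$.

Keeping this input fixed, form two comparators by adding either $h^k/n$ or $-h^k/n$ to the action in each of the $n$ rounds at price $\theta_k$. For large $n$, these actions respect the responses. On the support of $h^k$, the unmodified state of load $j$ is always $0$ or $\underline c_j$ during the repetitions, and the modification is at most $\hat b_j$ in size. Both comparators therefore stay in $\mathcal B(b)$. They end at $h^k$ and $-h^k$.

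If $\theta_k=\lambda_j$, then $\mathbf 1^{\mathrm T}h^k=(\lambda^k)^{\mathrm T}h^k=0$, and the modification leaves $J_k$ unchanged. Otherwise it lowers $J_k$ by

$$n\Big[\ell\big(d_k\pm\hat b_i/n\big)-\ell(d_k)\mp\theta_k\hat b_i/n\Big].$$

This tends to zero because $\ell'(d_k)=\theta_k$. Fix $n$ so that it is at most $\varepsilon$ for all such $k$.

A block of type $k$ thus lowers $J_k$ by at most $\varepsilon$. All blocks have length at most some $L\ge2W$ that does not depend on $T$ or on the algorithm.

*5) Growth of the scores.* Let $J_k^{(q)}$ be the largest $k$th score over scenarios made of $q$ blocks, so that $J_k^{(0)}=0$. Append a block of type $k$ to a scenario that attains $J_k^{(q)}$. Let $\chi_k\in[-a_i,a_i]$ be the algorithm's state for load $i$ at the end of this block. For $1<k<K$, it is the same for both comparators, since they share their input. By (9),

$$\begin{aligned}
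J_{k+1}^{(q+1)}&\ge J_k^{(q)}-\varepsilon+\Delta_k\big(h^k(i)-\chi_k\big),&&k<K,\\
J_{k-1}^{(q+1)}&\ge J_k^{(q)}-\varepsilon+\Delta_{k-1}\big(h^k(i)+\chi_k\big),&&k>1.
\end{aligned}$$

Divide the first inequality by $\Delta_k$ and the second by $\Delta_{k-1}$, and sum over $k$. All $\chi_k$ with $1<k<K$ cancel. With

$$S_q=\sum_{k<K}\frac{J_k^{(q)}+J_{k+1}^{(q)}}{\Delta_k},$$

equation (8) gives

$$S_{q+1}-S_q\ge2\hat b_i+2\sum_{k=2}^{K-1}h^k(i)-\chi_1+\chi_K-2\varepsilon H\ge2\Gamma-2\varepsilon H=\Gamma.$$

Since $S_q\le2H\max_kJ_k^{(q)}$, some scenario of $q$ blocks has a score of at least $q\Gamma/(2H)$.

Take $q=\max(0,\lfloor T/L\rfloor-1)$. Fill the remaining rounds with holding pairs, truncating the last pair if necessary. This lowers no score, so

$$R_T\ge\frac{q\,\Gamma}{2H}-\max(|\pi_1|,|\pi_m|)\,\|a+b\|_1.$$

The setpoints are bounded by $\|\bar c\|_1+\max_k|d_k|$. For the absolute error, $m=2$, all $d_k$ vanish, and every modification in Step 4 sums to zero over the loads. The comparator then has no tracking error. □

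### C. Proof of Proposition 2

Write $z_t=x_t-y_t$.

*1) Equal bands.* Scale so that $b=\mathbf 1$. Shrinking the comparator by a factor close to one and using continuity, we may assume that $|y_t(i)|<1$. For $\sigma\in\{-1,1\}^N$ with $k(\sigma)$ positive entries, define

$$\Psi(z)=\max_\sigma\big\{\sigma^{\mathrm T}z-2k(\sigma)(N-k(\sigma))\big\}.$$

Then $\Psi(0)=0$ and $\Psi(z)\ge|\mathbf 1^{\mathrm T}z|\ge0$.

Let $\sigma$ attain $\Psi(z_t)$. Let $A$ be the set of its positive entries, and let $k=|A|$. Flipping one entry cannot increase the maximum. Hence $z_t(i)\ge N-2k+1$ for $i\in A$, and $z_t(j)\le N-2k-1$ for $j\notin A$. It follows that

$$x_t(i)>N-2k\ge-N\quad(i\in A),\qquad x_t(j)<N-2k\le N\quad(j\notin A).$$

Call $i\in A$ slack if $u_t(i)>-c_t(i)$, and call $j\notin A$ slack if $u_t(j)<c_t(j)$. There cannot be slack loads of both kinds, because a small transfer from $i$ to $j$ would reduce $\|x_t\|_2$ without changing the error.

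Let $d=\mathbf 1^{\mathrm T}u_t-s_t$. Since leveling minimizes $|d|$, we can choose $p$ as follows.

- If some $j\notin A$ is slack, then $d\ge0$, and we set $p=1$.
- If some $i\in A$ is slack, then $d\le0$, and we set $p=-1$.
- Otherwise we set $p=\operatorname{sign}d$.

In each case $|d|=pd$, and $u_t$ minimizes $(p\mathbf 1+\sigma)^{\mathrm T}u$ over $\mathcal K_t$. Thus $F_t(u_t)+\sigma^{\mathrm T}u_t\le F_t(v_t)+\sigma^{\mathrm T}v_t$, and

$$\Psi(z_t)-\Psi(z_{t-1})\le\sigma^{\mathrm T}(u_t-v_t)\le F_t(v_t)-F_t(u_t).$$

Summing over $t$ gives $R_T\le0$.

*2) Unequal bands.* Suppose that leveling tracks every trackable input exactly. Let $\zeta_j=z(j)/b_j$, so that $|\zeta_j|\le\alpha+1\le2^{N-3}$ at all times.

We prove the following claim by induction on $k=0,\dots,N-2$. From any state, and for distinct $j,j'>k$, a trackable continuation that uses only loads $1,\dots,k,j,j'$ reaches

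$$\zeta_j-\zeta_{j'}\ge2^k+1.$$

For $k=0$, make one load available at a time and move the comparator to $y(j)=-b_j$ and $y(j')=b_{j'}$. Then make only these two loads available, with a zero setpoint and an idle comparator. After finitely many rounds, leveling gives $x(j)/b_j=x(j')/b_{j'}$. Hence $\zeta_j-\zeta_{j'}=2$.

For $k\ge1$, let $D=2^{k-1}+1$. Use the induction hypothesis to alternate two phases. The first reaches $\zeta_k-\zeta_{j'}\ge D$ without using load $j$. The second reaches $\zeta_j-\zeta_k\ge D$ without using load $j'$.

If $\zeta_j-\zeta_{j'}<2D-1$ at the end of a second phase, then $\zeta_k$ fell by more than one during that phase. The sum of the entries of $z$ is constant, and the loads $l<k$ absorb at most

$$2^{N-2}\sum_{l<k}b_l\le b_k/2.$$

So $z(j)$ rose by at least $b_k/2$. This cannot recur indefinitely, because $z(j)$ is bounded. The gap therefore reaches $2D-1=2^k+1$, which proves the claim.

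For $k=N-2$, the claim contradicts $|\zeta_j-\zeta_{j'}|\le2^{N-2}$. □
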